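# WHEN A FINITE KEY IS NOT ENOUGH: SECRECY AND GRACEFUL DEGRADATION IN GAUSSIAN JOINT SOURCE-CHANNEL CODING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Joint source-channel codes are valued because their reconstruction quality follows the signal-to-noise ratio (SNR). A Haar random rotation adds perfect secrecy without harming this property, but it consumes an infinite key. We determine what a finite key can do for an i.i.d. Gaussian private block with squared error, sent over a Gaussian channel with one channel use per component. Suppose that the eavesdropper sees the channel input and that a code attains the Shannon limit at a design SNR. We prove that, for any finite key rate and finite leakage rate, the code gains nothing at higher SNRs and has a cliff just below the design SNR. We find its best possible distortion curve exactly. Staying within a factor $1+\Delta$ of the Shannon limit on a fixed SNR interval instead costs $\frac12\log(1/\Delta)+O(1)$ nats of key and leakage per component. For a noisy eavesdropper we find the achievable curves above the design SNR in two regimes, and we answer a question of Wilson and Narayanan. The main tool is a structure theorem: above its design SNR, a Shannon-optimal code conveys the same information as a digital layer combined with a linear layer, and has no smaller distortion.

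## 1 INTRODUCTION

A transmitter seldom knows the quality of its channel, and this is a principal reason to use joint source-channel coding (JSCC). The standard example is a Gaussian source sent uncoded over a Gaussian channel, which attains the Shannon limit at every SNR at once (Goblick, 1965).

Anonymous (2027) builds joint source-channel-encryption coding (JSCEC) on a learned representation and encrypts the private channel symbols by a Haar random rotation. The rotation preserves the law of the noise, so it costs the receiver nothing at any SNR. It also hides the private block from an eavesdropper who has no channel noise. Its key, however, has infinite entropy. The implementation uses a pseudorandom function, which gives up the information-theoretic guarantee. We ask whether any encoder with a finite key rate can keep secrecy, optimality and graceful behaviour together.

For one known SNR, the trade-off between key, leakage and distortion is classical (Wyner, 1975; Yamamoto, 1997). Wilson & Narayanan (2009) study SNR mismatch on the Gaussian wiretap channel. For positive leakage they give a code that is optimal at the design SNR and improves above it, and they leave the case of zero leakage open. Bagherikaram & Plataniotis (2010) add side information to this model. Yu et al. (2016) encrypt uncoded transmission by a finite set of orthogonal matrices, and measure secrecy by the eavesdropper's list distortion.

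Without secrecy, hybrid digital-analog codes are studied by Mittal & Phamdo (2002), and Bross et al. (2006) give a continuum of such codes that are optimal at one SNR. Reznic et al. (2006) bound the improvement of an optimal code under bandwidth expansion, using a noisy copy of the source and the entropy power inequality. We also use a noisy copy of the source. We borrow the control of posterior covariances by weak Gaussian observations from Eldan (2020) and El Alaoui & Montanari (2022), and the estimation view of good codes from Guo et al. (2005) and Bustin & Shamai (2013). Our new step is a resampling inequality (Lemma 1), which forces an optimal encoder to be linear on the receiver's posterior.

We find that the three properties cannot be combined against a noiseless eavesdropper, and we determine the loss. For the Gaussian model of Subsection 2.1, our contributions are the following.

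1. We find the best distortion curve, at all SNRs, of a code that is Shannon-optimal at one SNR and has finite key and leakage rates against a noiseless eavesdropper (Theorem 1). Once such a code exists, more key does not improve the curve.

2. Against the same eavesdropper, we find up to an additive constant the key rate needed for near-optimality on an SNR interval (Theorem 2). The converse holds at every blocklength.

3. We show that the information curve of an optimal code above its design SNR is described by a single probability measure, which also bounds its distortion (Theorem 3).

4. For a noisy eavesdropper, we characterise the curves above the design SNR when the key and leakage rates allow the Shannon limit there, or when the eavesdropper's SNR is below the design SNR (Theorem 4). The second case answers the question of Wilson & Narayanan (2009) affirmatively, with a matching converse.

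## 2 JOINT SOURCE-CHANNEL-ENCRYPTION CODING WITH A FINITE KEY

This section gives the model, the limits, and the codes that attain them. All proofs are in Appendix A.2. Logarithms are natural, $C(\gamma)=\frac12\log(1+\gamma)$, and $\operatorname{mmse}(V|W)=\mathbb E\|V-\mathbb E[V|W]\|^2$.

### 2.1 General Model

#### 2.1.1 Source and Channel

The private block is $S\sim\mathcal N(0,I_n)$, the usual latent prior of a variational autoencoder. It may collect many frames. We grant that it has been perfectly separated from the public block.

A *code* consists of a discrete key $K$, independent of $S$, and a possibly randomised encoder from $(S,K)$ to $X\in\mathbb R^n$. We require $\mathbb E\|X\|^2\le n$ and $\mathbb E\|X\|^4<\infty$, with no uniform bound on the latter. At SNR $\gamma$ the receiver observes

$$Y_\gamma=\sqrt\gamma\,X+N,\qquad N\sim\mathcal N(0,I_n).$$

The receiver knows $\gamma$ and $K$, so its distortion is $D_n(\gamma)=\frac1n\operatorname{mmse}(S|K,Y_\gamma)$. The encoder does not know $\gamma$. A sequence of codes is *Shannon-optimal at* $\gamma_0>0$ if $D_n(\gamma_0)\to1/(1+\gamma_0)$.

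#### 2.1.2 Eavesdropper Model and Secrecy Metric

The eavesdropper knows the code but not the key. It observes $Z=Y_{\gamma_E}$, where $\gamma_E=\infty$ means $Z=X$. A sequence of codes has *budget* $(R,L)\in[0,\infty)^2$ if

$$\limsup H(K)/n\le R,\qquad \limsup I(S;Z)/n\le L .$$

We write $r=R+L$. The converses use the budget only through

$$I(S;Z|K)=I(S;Z)+I(S;K|Z)\le I(S;Z)+H(K).\tag{1}$$

### 2.2 Fundamental Limits

#### 2.2.1 Limitation of Finite Keys

Let $\gamma_E=\infty$. With a Haar rotation $\Omega$ as the key, $X=\sqrt n\,\Omega S/\|S\|$ leaks nothing and has limiting distortion $1/(1+\gamma)$ for all $\gamma$. With a finite budget, treating each SNR separately gives only the lower bound $\max\{1/(1+\gamma),e^{-2r}\}$. This suggests that a large key rate is as good as the Haar rotation on a bounded SNR range. The following theorem shows otherwise.

**Theorem 1** *Let $\gamma_E=\infty$, $\gamma_0>0$, $D_0=1/(1+\gamma_0)$, and*

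$$D^*(\gamma)=\begin{cases}D_0+\dfrac{1-D_0}{1+\gamma},&0\le\gamma<\gamma_0,\\[2mm] D_0,&\gamma\ge\gamma_0.\end{cases}\tag{2}$$

*Every sequence that has a finite budget and is Shannon-optimal at $\gamma_0$ satisfies $\liminf D_n(\gamma)\ge D^*(\gamma)$ for every $\gamma$. For every budget with $r\ge C(\gamma_0)$, there is one sequence with that budget such that $D_n(\gamma)\to D^*(\gamma)$ for every $\gamma$.*

The distortion thus jumps by at least the factor $2-D_0$ when the SNR falls below $\gamma_0$. In particular, no finite key rate gives secrecy together with optimality at two positive SNRs. If $r<C(\gamma_0)$, then (1) already excludes optimality at $\gamma_0$.

One can avoid the cliff by accepting a small loss, at the following price.

**Theorem 2** *Let $\gamma_E=\infty$, $0<\gamma_a<\gamma_b$ and $0<\Delta\le\gamma_b$. If a code of any length has $D_n(\gamma)\le(1+\Delta)/(1+\gamma)$ at $\gamma_a$, at $\gamma_b$ and at their midpoint, then*

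$$\frac{H(K)+I(S;X)}n\ \ge\ \frac12\log\frac{(\gamma_b-\gamma_a)^2}{16(2+\Delta)^2(1+\gamma_b)\,\Delta}.\tag{3}$$

*For every budget with $r\ge\frac12\log(\gamma_b/\Delta)$, there is a sequence with that budget such that $\limsup D_n(\gamma)\le(1+\Delta)/(1+\gamma)$ for all $\gamma\le\gamma_b$.*

If $\Delta\le1$ and $\gamma_b\ge\max\{1,2\gamma_a\}$, the two bounds differ by at most an absolute constant.

#### 2.2.2 Structure of Optimal Codes

**Definition 1** *Given $\gamma_0>0$ and $D_0\in(0,1)$, put $w(a)=1/D_0-\gamma_0a$. A gain spectrum is a probability measure $\mu$ on $\{a\ge0:w(a)>0\}$ with $\int w^{-1}d\mu\le1$. Its distortion and information curves are*

$$D_\mu(\gamma)=\int\frac{d\mu(a)}{w(a)+\gamma a},\qquad I_\mu(\gamma)=\frac12\int\log\big(w(a)+\gamma a\big)\,d\mu(a).\tag{4}$$

These are the curves of a code in which a decoded digital message leaves Gaussian residuals of variance $1/w(a)$, and each residual is sent linearly with gain $\sqrt a$.

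**Theorem 3** *Let $0\le\gamma_*<\gamma_0$ and $D_0\in(0,1)$. Suppose that a sequence of codes satisfies*

*(i) $\limsup D_n(\gamma_0)\le D_0$ and $\limsup\frac1nI(S;Y_{\gamma_0}|K)\le\frac12\log(1/D_0)$;*

*(ii) $\frac1n\big[I(X;Y_{\gamma_0}|S,K)-I(X;Y_{\gamma_*}|S,K)\big]\to0$.*

*Then there are a gain spectrum $\mu$ and a subsequence along which, for every $\gamma\ge\gamma_0$,*

$$\tfrac1nI(S;Y_\gamma|K)\to I_\mu(\gamma),\qquad\liminf D_n(\gamma)\ge D_\mu(\gamma).$$

*This holds for $X$ of any finite dimension, provided that $\mathbb E\|X\|^2\le n$.*

Shannon-optimal sequences satisfy both conditions with $\gamma_*=0$. Since $I_\mu$ is unbounded unless $\mu=\delta_0$, a finite budget against a noiseless eavesdropper leaves no room for a linear layer.

#### 2.2.3 Noisy Eavesdropper

**Theorem 4** *Fix a budget $(R,L)$, a design SNR $\gamma_0>0$ and $\gamma_E<\infty$.*

*(a) Let $\gamma_E\ge\gamma_0$, $r\ge C(\gamma_0)$ and $D_0=1/(1+\gamma_0)$, and let $D$ be a function on $[\gamma_0,\infty)$. There is a sequence with this budget, Shannon-optimal at $\gamma_0$ and with $\limsup D_n\le D$ on $[\gamma_0,\infty)$, if and only if some gain spectrum satisfies*

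$$I_\mu(\gamma_E)\le r\qquad\text{and}\qquad D_\mu\le D\ \text{ on }[\gamma_0,\infty).$$

*(b) Let $\gamma_E<\gamma_0$. The least limiting distortion at $\gamma_0$ is*

$$D_0=\frac{\max\{1,(1+\gamma_E)e^{-2r}\}}{1+\gamma_0}.$$

*Put $p=(1/D_0-1)/\gamma_0$. Every sequence with this budget and $D_n(\gamma_0)\to D_0$ satisfies*

$$\liminf D_n(\gamma)\ge\frac1{1+p\gamma}\qquad\text{for all }\gamma\ge\gamma_0,\tag{5}$$

*and one such sequence attains this bound at all $\gamma\ge\gamma_0$.*

Part (b) includes $R=L=0$. With no key and zero leakage rate, a code can therefore be optimal at its design SNR and still have distortion of order $1/\gamma$.

### 2.3 Proposed Method

#### 2.3.1 Source and Channel Coding

We use a hybrid code in which the digital index selects a centre and two rotations. One rotation orients the source residual, and the other orients its linear image in the channel. The superposition follows Bross et al. (2006). For $\mu=\delta_0$ the code sends the quantiser's codeword itself, as in Lapidoth & Tinguely (2010). Against a weaker eavesdropper the index is purely random, as in Wyner (1975), and it also hides the rotation.

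**Proposition 1** *The existence claims of Theorems 1 and 4 hold for the budget $(0,r)$, with keyless codes whose lengths tend to infinity.*

#### 2.3.2 Encryption

We rotate the source before it is encoded, using a rotation that the key selects from a finite table. Such tables are used with uncoded transmission by Yu et al. (2016).

**Proposition 2** *Suppose that keyless codes with $n\to\infty$ satisfy $\limsup I(S;Z)/n\le R+L$, where $\gamma_E\le\infty$. Then there is a sequence with budget $(R,L)$ whose $\limsup D_n(\gamma)$ is no larger at any $\gamma$.*

## 3 NUMERICAL EXAMPLE

Table 1 evaluates our formulas on the range $[0,25]$ dB used by Anonymous (2027), with a design SNR of 10 dB.

Table 1: Best value of $-10\log_{10}D$ for codes with zero leakage rate that are optimal at 10 dB.

| Key and eavesdropper | 0 dB | 5 dB | just below 10 dB | 10 dB | 15 dB | 25 dB |
|---|---|---|---|---|---|---|
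| Haar key, noiseless | 3.01 | 6.19 | 10.41 | 10.41 | 15.14 | 25.01 |
| Any finite $R\ge C(\gamma_0)$, noiseless | 2.63 | 5.10 | 7.61 | 10.41 | 10.41 | 10.41 |
| No key, eavesdropper at 0 dB | – | – | – | 7.40 | 11.83 | 21.56 |

For $\Delta=10^{-3}$ on the whole range, Theorem 2 places the required key rate between 6.1 and 9.2 bits per component. Treating each SNR separately gives a lower bound of about 4.2 bits.

## 4 CONCLUSION

In the Gaussian model with a noiseless eavesdropper, an infinite key rate is necessary for secrecy at no cost in distortion. With a finite key rate, a code that is optimal at one SNR has a cliff below that SNR and saturates above it. Approaching the Shannon limit on an interval requires a key rate that grows logarithmically in the inverse loss. Noise at the eavesdropper restores improvement above the design SNR, to the extent given by Theorem 4.

Our results concern information-theoretic leakage about the whole private block, and they do not limit computational secrecy. We have not determined the curves below the design SNR for a noisy eavesdropper, nor treated the case $\gamma_E\ge\gamma_0$ with $r<C(\gamma_0)$. Non-Gaussian sources also remain open.

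## A APPENDIX

### A.1 Notation and Standard Facts

The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. We write $U\approx V$ if $\mathbb E\|U-V\|^2=o(n)$.

For a random vector $T$, let $T_t$ denote the path $(sT+B_s)_{s\le t}$, where $B$ is a fresh Brownian motion. This path is equivalent to one observation $\sqrt t\,T+N$. We identify $Y_\gamma$ with $X_\gamma$, so observations at different SNRs are nested.

Given an observation $O$, we write $C_{VT}=\operatorname{Cov}(V,T|O)$ and $c_{VT}=\mathbb E\|C_{VT}\|^2/n$.

**(F1) Gaussian observations** (Fujisaki et al., 1972; Guo et al., 2005). Let $V,T$ have finite fourth moments and let $O=(W,T_t)$. Then, in the sense of absolutely continuous functions,

$$\frac{d}{dt}I(T;T_t|W)=\frac12\operatorname{mmse}(T|O),\qquad\frac d{dt}\operatorname{mmse}(V|O)=-n\,c_{VT}.$$

In particular, $I(T;T_t|W)$ is concave in $t$ and is at most $\frac t2\operatorname{mmse}(T|W)$. For $T\in\mathbb R^n$ it is at most $\frac n2\log(1+\frac tn\operatorname{mmse}(T|W))$.

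**(F2) Entropy bounds** (El Gamal & Kim, 2011). Gaussian maximum entropy and the conditional entropy power inequality give

$$e^{-2I(S;W)/n}\le e^{\mathbb E\log\det\operatorname{Cov}(S|W)/n}\le\tfrac1n\operatorname{mmse}(S|W),$$

$$I(S;S_\alpha|W)\ge\tfrac n2\log\big(1+\alpha e^{-2I(S;W)/n}\big).$$

**(F3) Transportation** (Talagrand, 1996). We have $W_2^2(P,\mathcal N(0,I))\le2\,\mathrm{KL}(P\|\mathcal N(0,I))$. Hence, if $\mathbb E\,\mathrm{KL}(P_{T|W}\|\mathcal N(0,I))=o(n)$, then $T\approx\xi$ for a standard Gaussian $\xi$ independent of $W$, on an extended probability space.

**(F4) Covariance blocks.** We can write $C_{VT}=C_{VV}^{1/2}\Lambda C_{TT}^{1/2}$ with $\|\Lambda\|_{\rm op}\le1$. The matrix $M=\Lambda^{\mathsf T}C_{VV}\Lambda$ then satisfies

$$\|C_{VT}\|^2=\operatorname{tr}(MC_{TT}),\qquad\operatorname{tr}M\le\operatorname{tr}C_{VV},\qquad\|M\|\le\|C_{VV}\|.$$

If $C_{TT}$ is invertible, then $M=C_{TT}^{-1/2}C_{TV}C_{VT}C_{TT}^{-1/2}$.

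**(F5) Random codebooks.** Draw $\mathsf M$ i.i.d. codewords, send a uniformly chosen one through a channel, and let $\iota$ be the information density of one codeword and its output. The following hold on average over codebooks, for every $t>0$.

- The optimal decoding error is at most $\Pr[\iota\le\log\mathsf M+t]+e^{-t}$ (Shannon, 1957).
- The total variation distance between the output law and its average is at most $\Pr[\iota>\log\mathsf M-t]+e^{-t/2}$ (Han & Verdú, 1993; Cuff, 2013).

Suppose that the output $Z$ depends on the codeword $B$ and on an independent $S$. Taking densities with respect to any dominating probability measure $q$,

$$I(S;Z\mid\text{codebook})\le\mathbb E\log\big(p(Z|S)+p(Z|S,B)/\mathsf M\big).\tag{6}$$

To see this, bound the left side by the mean divergence of $P_{Z|S,\text{codebook}}$ from $q$, and apply Jensen's inequality to the codewords that were not sent.

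### A.2 Proofs

For an observation $O$, put

$$g=\mathbb E[S|O],\quad\hat x=\mathbb E[X|O],\quad d=\tfrac1n\operatorname{mmse}(S|O),\quad m=\tfrac1n\operatorname{mmse}(X|O).$$

Both $d$ and $m$ are at most $1$. The distance of the posterior from an isotropic Gaussian is

$$G=\tfrac1n\mathbb E\,\mathrm{KL}\big(P_{S|O}\,\|\,\mathcal N(g,dI)\big)=\tfrac1nI(S;O)+\tfrac12\log d.\tag{7}$$

**Lemma 1 (resampling)** *Let $O=(W,Y)$, where $Y=\sqrt b\,X+N$ and $N$ is standard Gaussian and independent of $(S,X,W)$. Let $0<\varepsilon\le b$, and let $d_+,m_+$ be the values of $d,m$ when $b$ is replaced by $b+\varepsilon$. Put $\omega=m-m_+$ and $\zeta=I(X;Y|S,W)/n$. If $G<\infty$, then*

$$m-\frac{d-d_+}{\varepsilon d}\le\frac{G+\zeta}{2\varepsilon}+\frac{2\varepsilon}b+5\omega.\tag{8}$$

**Proof of Lemma 1.** We degrade $Y$ by refreshing its noise around a posterior sample, and we bound the lost information from both sides. Put

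$$\tau=\frac{b-\varepsilon}{b+\varepsilon},\qquad t=1-\tau,\qquad\sigma^2=1-\tau^2 .$$

Then $t\sqrt b/\sigma=\sqrt\varepsilon$ and $2\varepsilon(1-2\varepsilon/b)\le b\sigma^2/2\le2\varepsilon$.

Let $(S',X')$ be a conditionally independent copy of $(S,X)$ given $O$. Then $N'=Y-\sqrt bX'$ is standard Gaussian and independent of $(S',X',W)$. With a fresh standard Gaussian $N''$, define

$$U=\sqrt bX'+\tau N'+\sigma N''=\tau Y+t\sqrt bX'+\sigma N''.$$

The variable $U$ is independent of $(S,X)$ given $O$. Also, $Y$ and $U$ are each observations of $X'$ at SNR $b$, and together they have SNR $2b/(1+\tau)=b+\varepsilon$.

Let $g_U,\hat x_U$ be the estimators $g,\hat x$ evaluated at $(W,U)$. Both $g$ and $g_U$ are at mean squared distance $n(d-d_+)$ from $\mathbb E[S'|W,Y,U]$. Hence $\mathbb E\|g-g_U\|^2\le4n(d-d_+)$. The same argument applies to $\hat x$. By orthogonality,

$$\mathbb E\|S-g_U\|^2\le n\big(d+4(d-d_+)\big),\qquad\mathbb E\|X-\hat x_U\|^2\le n(m+4\omega).\tag{9}$$

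*Upper bound.* By maximum entropy, (7) and (9),

$$I(S;Y|W,U)=h(S|W,U)-h(S|O)\le n\big(G+2(d-d_+)/d\big).$$

Moreover, $I(X;Y|S,W,U)\le I(X;Y,U|S,W)=n\zeta$. Therefore

$$I(X;Y|W,U)\le n\big(G+\zeta+2(d-d_+)/d\big).\tag{10}$$

*Lower bound.* Given $(W,U)$, observing $Y$ is equivalent to observing

$$T=\frac{Y-\tau U-t\sqrt b\,\hat x_U}{\sigma}=\sqrt\varepsilon\,(X'-\hat x_U)+(\sigma N'-\tau N'').$$

The last bracket is standard Gaussian and independent of $(X',W,U)$. With $\mathcal N=\mathcal N(0,I)$,

$$I(X;Y|W,U)=\mathbb E\,\mathrm{KL}(P_{T|X,W,U}\|\mathcal N)-\mathbb E\,\mathrm{KL}(P_{T|W,U}\|\mathcal N).\tag{11}$$

The second divergence equals $\varepsilon nm/2-I(X';T|W,U)$, which is at most $\varepsilon n\omega/2$ by (F1).

For the first divergence, note that

$$\mathbb E\langle X,Y\rangle=\sqrt b\,\mathbb E\|X\|^2,\qquad\mathbb E\langle X,U\rangle=\tau\sqrt b\,\mathbb E\|X\|^2+t\sqrt b\,\mathbb E\|\hat x\|^2,$$

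and $\mathbb E\langle X,\hat x_U\rangle=\mathbb E\langle\hat x,\hat x_U\rangle\le\mathbb E\|\hat x\|^2$. Since $\mathbb E[T|W,U]=0$ and $t(1+\tau)=\sigma^2$, we get

$$\mathbb E\langle X-\hat x_U,T\rangle=\mathbb E\langle X,T\rangle\ge\sqrt b\,\sigma\big(\mathbb E\|X\|^2-\mathbb E\|\hat x\|^2\big)=\sqrt b\,\sigma nm.$$

For every vector $v$, the variational formula gives $\mathrm{KL}(P\|\mathcal N)\ge\mathbb E_P\langle v,T\rangle-\|v\|^2/2$. Take $v=\sqrt b\,\sigma(X-\hat x_U)$ and use (9). The first divergence in (11) is then at least

$$\tfrac12b\sigma^2n(m-4\omega)\ge2\varepsilon n\,(m-2\varepsilon/b-4\omega).$$

Comparing (11) with (10) and dividing by $2\varepsilon n$ proves (8). ∎

**Proof of Theorem 3.** Let $O=(K,S_\alpha,Y_\gamma)$, and regard $d,m,G$ and the $c$'s as functions of $(\alpha,\gamma)$. By (i) and (F2), $d(0,\gamma_0)\to D_0$ and $G(0,\gamma_0)\to0$. This settles the claims at $\gamma=\gamma_0$.

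*Step 1: a linear approximation.* Since $I(S;O)<\infty$, the matrix $C_{SS}$ is almost surely invertible. Define

$$A=d^{-1/2}C_{XS}C_{SS}^{-1/2},\qquad\mathcal E=\tfrac1n\mathbb E\|X-\hat x-A(S-g)\|^2,$$

and put $\chi=\mathbb E\|C_{SS}-dI\|^2/n=c_{SS}-d^2$. By (F4), $M=dA^{\mathsf T}A$ satisfies $\operatorname{tr}M\le\operatorname{tr}C_{XX}$ and $\|M\|\le\|C_{XX}\|$. Expanding the square gives

$$\mathcal E=m-\frac{c_{SX}}d+\frac2n\mathbb E\operatorname{tr}\Big(M\big[C_{SS}/d-(C_{SS}/d)^{1/2}\big]\Big).$$

As $|x-\sqrt x|\le|x-1|$ for $x\ge0$, the Cauchy–Schwarz inequality yields

$$\mathcal E\le m-\frac{c_{SX}}d+\frac2d\sqrt{c_{XX}\,\chi}.\tag{12}$$

*Step 2: the error is small at some point near $(0,\gamma_0)$.* By (F1) and (7), $\partial_\alpha G=-\chi/(2d)$. Raising $\gamma$ by $s$ raises $G$ by at most $s/2$. Hence, for $\gamma\ge\gamma_0$,

$$G(\alpha,\gamma)\le G(0,\gamma)\le\frac{\gamma-\gamma_0}2+o(1),\qquad\int_0^\infty\chi\,d\alpha\le2G(0,\gamma).\tag{13}$$

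Fix $\eta\le1/2$ with $1/\eta$ an integer, and let $\delta_j=\eta^j\min\{1,\gamma_0-\gamma_*\}$. Consider the intervals $[\gamma_0+\delta_{j+1},\gamma_0+\delta_j]$ for $1\le j\le\eta^{-3}$. The function $m$ decreases in $\gamma$ and lies in $[0,1]$. So for one of these intervals, say $[\gamma_-,\gamma_+]$, the drop

$$\omega(\alpha)=m(\alpha,\gamma_-)-m(\alpha,\gamma_+)$$

has average at most $\eta^3$ over $\alpha\in[0,\eta]$. Its length $\varepsilon$ satisfies $\delta_j/2\le\varepsilon\le\delta_j$, and is bounded below independently of the code.

Let $\langle\cdot\rangle$ denote the average over the rectangle $[0,\eta]\times[\gamma_-,\gamma_+]$. On this rectangle, (F1) and (F2) give $D_0e^{-2\eta}-o(1)\le d\le D_0+o(1)$. By (F1) and (13),

$$\langle c_{XX}\rangle\le\eta^3/\varepsilon,\qquad\langle\chi\rangle\le2\varepsilon/\eta+o(1).$$

The last term of (12) therefore has average $O(\eta)+o(1)$.

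For each $\alpha$, apply Lemma 1 with $W=(K,S_\alpha,Y_{\gamma_*})$ and with $Y$ the normalised increment of the channel path from $\gamma_*$ to $\gamma_-$. Here $b=\gamma_--\gamma_*$, so $\varepsilon/b\le\eta$. By (13), $G\le\eta\varepsilon+o(1)$. Condition (ii) and the concavity in (F1) give $\zeta=o(1)$, and $\zeta$ does not depend on $\alpha$.

Now $d-d_+=\int_{\gamma_-}^{\gamma_+}c_{SX}\,d\gamma$, and both $m$ and $d$ decrease in $\gamma$. Thus (8) implies

$$\langle m-c_{SX}/d\rangle\le3\eta+5\eta^3+o(1).$$

By (12), $\mathcal E=O(\eta)+o(1)$ at some point of the rectangle.

Letting $\eta\to0$ slowly along the sequence, we obtain $\alpha_n\to0$ and $\gamma_n\to\gamma_0$ such that $O=(K,S_{\alpha_n},Y_{\gamma_n})$ satisfies

$$G\to0,\qquad d\to D_0,\qquad X\approx\hat x+A(S-g),\qquad d\,\mathbb E\|A\|^2\le n.\tag{14}$$

The expected empirical distributions of the eigenvalues of $A^{\mathsf T}A$ have bounded means. We pass to a subsequence along which they converge weakly to a probability measure $\mu$ on $[0,\infty)$.

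*Step 3: the curves.* Let $Y'=\sqrt\beta X+N'$ be a further observation, with $\beta$ bounded. Given $O$, compare the law of $(S,Y')$ with the linear model

$$S\sim\mathcal N(g,dI),\qquad Y'=\sqrt\beta\,\big(\hat x+A(S-g)\big)+N'.$$

By the chain rule and convexity, the mean divergence from this model is at most $nG+n\beta\mathcal E/2=o(n)$. The posterior in the model is $\mathcal N(\tilde g,\Sigma)$, where

$$\Sigma=(I/d+\beta A^{\mathsf T}A)^{-1},\qquad\tilde g=g+\sqrt\beta\,\Sigma A^{\mathsf T}(Y'-\sqrt\beta\,\hat x).$$

The chain rule in the other order gives

$$\mathbb E\,\mathrm{KL}\big(P_{S|O,Y'}\,\|\,\mathcal N(\tilde g,\Sigma)\big)=o(n).\tag{15}$$

By (F3), $\Sigma^{-1/2}(S-\tilde g)\approx\xi$, where $\xi$ is standard Gaussian and independent of $(O,Y')$. Since $\|\Sigma\|_{\rm op}\le1$, this gives the first identity below. Expanding (15) then gives the second:

$$\operatorname{mmse}(S|O,Y')=\mathbb E\operatorname{tr}\Sigma+o(n),\qquad I(S;O,Y')=-\tfrac12\mathbb E\log\det\Sigma+o(n).$$

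For $\gamma>\gamma_0$ take $\beta=\gamma-\gamma_n$. Then $(O,Y')$ is equivalent to $(K,S_{\alpha_n},Y_\gamma)$. Removing $S_{\alpha_n}$ cannot reduce the distortion, and it changes the information by at most $n\alpha_n/2$. The bounded means make the logarithms of the eigenvalues of $\Sigma^{-1}$ uniformly integrable. Since $1/D_0+(\gamma-\gamma_0)a=w(a)+\gamma a$, both claims about the curves follow.

*Step 4: $\mu$ is a gain spectrum.* Write $\gamma=\gamma_n$. Take three copies $O_1,O_2,O_3$ of $O$ with the same $(S,X,K)$ and independent noises. Let $Y_i=\sqrt\gamma X+N_i$ be their channel outputs, and let $g_i,\hat x_i,A_i$ be the objects in (14). Put $\Sigma_i=(I/d+\gamma A_i^{\mathsf T}A_i)^{-1}$. Then

$$\|\Sigma_i\|_{\rm op}\le1,\qquad\|\sqrt\gamma A_i\Sigma_i^{1/2}\|_{\rm op}\le1.\tag{16}$$

Let $\tilde g_1$ be the estimator of Step 3 for $(O_1,Y_2)$, and let $\tilde g_2$ be that for $(O_2,Y_1)$. By (14) and (16),

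$$S-\tilde g_1\approx\Sigma_1(S-g_1)/d-\sqrt\gamma\,\Sigma_1A_1^{\mathsf T}N_2,\tag{17}$$

and likewise with the indices exchanged.

Conditioning on all of $O_2$ in (15) adds at most $n\alpha_n/2$ to the divergence. Hence $\Sigma_1^{-1/2}(S-\tilde g_1)\approx\xi_1$, with $\xi_1$ standard Gaussian and independent of $(O_1,O_2)$. By (14) and (16), the law of $(S,X)$ given $(O_1,O_2)$ is therefore within $o(n)$, in mean $W_2^2$, of a Gaussian law with $S$-mean $\tilde g_1$ and covariance

$$\Gamma_1=\begin{pmatrix}\Sigma_1&\Sigma_1A_1^{\mathsf T}\\A_1\Sigma_1&A_1\Sigma_1A_1^{\mathsf T}\end{pmatrix}.$$

The same holds with index 2, and both $\Gamma_i$ have bounded operator norm. Any centred random vectors $P,Q$ satisfy

$$\|\operatorname{Cov}P-\operatorname{Cov}Q\|\le\big(\|\operatorname{Cov}P\|_{\rm op}^{1/2}+\|\operatorname{Cov}Q\|_{\rm op}^{1/2}\big)\big(\mathbb E\|P-Q\|^2\big)^{1/2}.$$

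It follows that $\tilde g_1\approx\tilde g_2$ and $\Gamma_1\approx\Gamma_2$. By symmetry, also $\Gamma_1\approx\Gamma_3$.

Fix a polynomial $\psi$ and put

$$\Psi_i=\psi(\Sigma_i),\qquad u_i=\Psi_i\Sigma_i(S-g_i)/d,\qquad M_i=\sqrt\gamma\,\Psi_i\Sigma_iA_i^{\mathsf T}.$$

Then $\Psi_1\approx\Psi_2$ and $M_1\approx M_2\approx M_3$, and these matrices have bounded operator norms. Independence of $\xi_1$ gives

$$(\Psi_1-\Psi_2)(S-\tilde g_1)\approx(\Psi_1-\Psi_2)\Sigma_1^{1/2}\xi_1\approx0.$$

Hence $\Psi_1(S-\tilde g_1)\approx\Psi_2(S-\tilde g_2)$. By (17), this reads $u_1-M_1N_2\approx u_2-M_2N_1$.

The noise $N_2$ is independent of $(O_1,O_3)$, so $M_1N_2\approx M_3N_2$. Similarly $M_2N_1\approx M_3N_1$. With $z=u_2+M_3N_2$, we obtain

$$u_1\approx z-M_3N_1.$$

Since $N_1$ is independent of $(z,M_3)$, the two terms on the right are orthogonal. By (14) and (F3), each $S-g_i$ is close, in the sense of $\approx$, to an $\mathcal N(0,dI)$ vector independent of $O_i$. Therefore

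$$\mathbb E\|z\|^2=\mathbb E\|u_1\|^2-\mathbb E\|M_3\|^2+o(n)=\mathbb E\operatorname{tr}\big(\Psi_1^2\Sigma_1^2(I/d-\gamma A_1^{\mathsf T}A_1)\big)+o(n),$$

$$\mathbb E\langle z,S\rangle=\mathbb E\langle u_2,S-g_2\rangle=\mathbb E\operatorname{tr}(\Psi_2\Sigma_2)+o(n).$$

Let $s(a)=(1/D_0+\gamma_0a)^{-1}$ and $\varphi=s\,\psi(s)$. In the limit, $\mathbb E\|S-z\|^2\ge0$ becomes

$$\int(2\varphi-\varphi^2w)\,d\mu\le1.\tag{18}$$

The functions $s$ and $s^2w$ are bounded, and polynomials are dense in $L^2$ of the law of $s$. So (18) extends to every bounded Borel $\varphi$ with bounded support.

Taking $\varphi=k\,\mathbf 1\{w\le0,\ a\le k\}$ and letting $k\to\infty$ shows that $w>0$ almost surely. Taking $\varphi=\min\{1/w,k\}\,\mathbf 1\{w>0\}$ then gives $\int w^{-1}d\mu\le1$. ∎

**Proof of Proposition 1.** *Construction for Theorems 1 and 4(a).* Let $\mu$ be a gain spectrum for $D_0=1/(1+\gamma_0)$. We first create slack. For small $\theta>0$, replace $D_0$ by $D$, where $1/D=(1-\theta)/D_0+\theta$, and replace $a$ by $(1-\theta)a$. Then $D>D_0$ and $w$ becomes $(1-\theta)w+\theta$, so $\int w^{-1}d\mu\le1$ persists by convexity. It also persists when $a$ is rounded down to a finite grid. The curves (4) converge to the original ones as these changes vanish. By a diagonal argument, it suffices to treat the modified pair $(D,\mu)$.

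Choose $a_1,\dots,a_n$ in $\operatorname{supp}\mu\cup\{0\}$, with empirical law tending to $\mu$, such that the numbers $\sigma_i^2=1/w(a_i)$ have average $\bar\sigma^2\le1$. Put $p_i=a_i\sigma_i^2$. Since $1+\gamma_0p_i=\sigma_i^2/D$, the average $\bar p$ of the $p_i$ is at most $1$. Choose $\rho$ with

$$\tfrac12\int\log w\,d\mu<\rho<\tfrac12\int\log w\,d\mu+C(\gamma_0)+\tfrac12\log D.\tag{19}$$

Draw $\lceil e^{n\rho}\rceil$ codewords $(v_j,\Theta_j,\Omega_j)$. Here $v_j$ is uniform on the sphere of radius $\sqrt n$, the matrices are Haar on $O(n)$, and all are independent. For a uniform index $J$ and an independent $\xi\sim\mathcal N(0,I_n)$, put

$$\tilde S=\sqrt{1-\bar\sigma^2}\,v_J+\Theta_J\operatorname{diag}(\sigma_i)\,\xi,\qquad X=\sqrt{1-\bar p}\,v_J+\Omega_J\operatorname{diag}(\sqrt{p_i})\,\xi.\tag{20}$$

For every codebook, both vectors have second moment $n$ and fourth moment $O(n^2)$. Averaged over codebooks, they are spherically symmetric and their norms divided by $\sqrt n$ tend to $1$ in $L^2$. Their average laws are therefore within $o(n)$ of $\mathcal N(0,I_n)$ in $W_2^2$.

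*Covering.* Let $\phi$ be the standard Gaussian density. Except with probability $e^{-\sqrt n}$, the average density of $\tilde S$, evaluated at $\tilde S$, is at least $e^{-\sqrt n}\phi(\tilde S)$. The information density between the codeword and $\tilde S$ is then at most

$$-\sum_i\log\sigma_i-\tfrac12\|\xi\|^2+\tfrac12\|\tilde S\|^2+\sqrt n,$$

which is $\frac n2\int\log w\,d\mu+o(n)$ in probability. By (F5), (19) and the fourth moment bound, with probability tending to one the codebook makes the law of $\tilde S$ lie within $o(n)$ of $\mathcal N(0,I_n)$ in $W_2^2$.

The encoder draws $\tilde S$ given $S$ from an optimal coupling, draws $(J,\xi)$ given $\tilde S$, and sends $X$. Thus (20) holds exactly and $S\approx\tilde S$.

*Decoding.* By convexity, the divergence of the average law of $Y_{\gamma_0}$ from $\mathcal N(0,(1+\gamma_0)I)$ is at most $\gamma_0/2$ times the $W_2^2$ distance found above for $X$. This is $o(n)$. So we may use that Gaussian as the output law in the information density, with an error that is $o(n)$ in probability. The normalised information density between the codeword and $Y_{\gamma_0}$ therefore tends to

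$$C(\gamma_0)-\tfrac12\int\log(1+\gamma_0a/w)\,d\mu,$$

which is the right side of (19). By (F5), we can fix codebooks that have the covering property and vanishing decoding error.

At any $\gamma\ge\gamma_0$, the receiver decodes $J$ from a copy of its observation degraded to SNR $\gamma_0$. It then estimates $\xi$ linearly from $Y_\gamma$. Decoding errors contribute $o(1)$ by the fourth moment bound. Hence

$$D_n(\gamma)\le\frac1n\sum_i\frac{\sigma_i^2}{1+\gamma p_i}+o(1)=D_\mu(\gamma)+o(1).$$

*Leakage.* For finite $\gamma_E$,

$$I(S;Z)\le H(J)+I(\xi;Z|J)\le n\rho+\sum_iC(\gamma_Ep_i)+O(1).$$

Taking $\rho$ close to the left side of (19) makes the leakage rate at most $I_\mu(\gamma_E)$ in the limit. This gives the claim of Theorem 4(a).

For Theorem 1 take $\mu=\delta_0$. Then $X=v_J$, so $I(S;X)\le n\rho+O(1)$ with $\rho<C(\gamma_0)$. Also $\tilde S=\sqrt{1-D}\,X+\sqrt D\,\xi$. For $\gamma<\gamma_0$, a scalar multiple of $Y_\gamma$ estimates $\tilde S$ with distortion $D+(1-D)/(1+\gamma)$. Letting $D\to D_0$ gives $\limsup D_n\le D^*$.

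*Theorem 4(b).* If $r\ge C(\gamma_E)$, send $X=S$. Otherwise take $\rho>0$ slightly below

$$C(\gamma_E)-r=C(\gamma_0)-C(\gamma_0p).$$

Choose $J$ independently of $S$ and send $X=\sqrt{1-p}\,v_J+\sqrt p\,\Omega_JS$. The decoding argument applies, and gives distortion at most $1/(1+p\gamma)+o(1)$ for $\gamma\ge\gamma_0$.

Apply (6) with $q=\mathcal N(0,(1+\gamma_E)I)$, and use $\log(x+y)\le\log2+\log^+x+\log^+y$. Given $S$, the average law of $X$ is spherically symmetric. The convexity argument thus gives $\mathbb E\,\mathrm{KL}(P_{Z|S}\|q)=o(n)$, and so $\mathbb E\log^+p(Z|S)=o(n)$. Moreover, $\frac1n\log p(Z|S,B)\to C(\gamma_E)$ in $L^1$.

The average leakage rate is therefore at most $C(\gamma_E)-\rho+o(1)$, which can be made arbitrarily close to $r$. By Markov's inequality, a fraction of codebooks bounded away from zero exceeds this bound by no more than any fixed positive amount. Some of these codebooks also have vanishing decoding error. ∎

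**Proof of Proposition 2.** Fix $\eta>0$ and a keyless code of large length $n$ with $I(S;Z)<n(R+L+\eta)$. Given a rotation $\Omega$, feed the code with

$$\tilde S=\varrho\,\Omega S/\|S\|,$$

where $\varrho$ is an independent copy of $\|S\|$. For each $\Omega$, the vector $\tilde S$ is standard Gaussian and $\mathbb E\|\tilde S-\Omega S\|^2=2\operatorname{Var}\|S\|\le2$. A receiver who knows $\Omega$ therefore has root mean square distortion at most $\sqrt{D_n(\gamma)}+\sqrt{2/n}$. If $\Omega$ is Haar, then $\tilde S$ and $Z$ are independent of $S$, and $I(S,\Omega;Z)\le I(\tilde S;Z)$.

Use $\ell$ blocks and a uniform key $(K_1,K_2)$ whose parts take $\lceil e^{\ell n(R+\eta)}\rceil$ and $\lceil e^{\ell nL}\rceil$ values. For each key value, draw $\ell$ independent Haar rotations. By (6) with $q=P_Z^{\otimes\ell}$, the leakage averaged over tables is at most

$$\mathbb E\log\big(1+e^{\iota-\ell n(R+L+\eta)}\big),$$

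where $\iota$ is a sum of $\ell$ i.i.d. integrable terms with mean $I(S,\Omega;Z)$. By the law of large numbers in $L^1$, this is $o(\ell)$.

Fix a table that meets this bound. As in (1), revealing $K_2$ raises the leakage by at most $H(K_2)$. So some fixed value of $K_2$ gives leakage at most $\ell nL+o(\ell)$, with $K_1$ as the only key. The distortion bound holds for every key value. Let $\ell\to\infty$, then $n\to\infty$ and $\eta\to0$. ∎

**Proof of Theorem 1.** Propositions 1 and 2 give achievability. For the converse,

$$\tfrac n2\log\frac1{D_n(\gamma_0)}+I(X;Y_{\gamma_0}|S,K)\le I(S;Y_{\gamma_0}|K)+I(X;Y_{\gamma_0}|S,K)=I(X;Y_{\gamma_0}|K)\le nC(\gamma_0).\tag{21}$$

So every Shannon-optimal sequence satisfies the conditions of Theorem 3 with $\gamma_*=0$.

*Above $\gamma_0$.* By (1) and data processing, $I_\mu(\gamma)\le r$ for all $\gamma\ge\gamma_0$. This forces $\mu=\delta_0$. The argument applies to every subsequence, and $D_n$ decreases in $\gamma$. Hence

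$$D_n(\gamma)\to D_0\qquad\text{for every }\gamma\ge\gamma_0.\tag{22}$$

*Below $\gamma_0$.* Fix $\gamma<\gamma_0$. Let $Y'$ be a channel output at SNR $\gamma_0$ with independent noise, and put $V=\mathbb E[S|K,Y']$. Then $\mathbb E\|V\|^2/n\to1-D_0$. By (22) at SNR $\gamma_0+\gamma$, we have $\mathbb E[S|K,Y',Y_\gamma]\approx V$. Orthogonality gives

$$D_n(\gamma)=D_0+\tfrac1n\operatorname{mmse}(V|K,Y_\gamma)+o(1).\tag{23}$$

Now let $O=(K,V_\alpha,Y_s)$ with $\alpha\le1$. Write $v(\alpha,s)$ and $m(\alpha,s)$ for the errors $\frac1n\operatorname{mmse}(V|O)$ and $\frac1n\operatorname{mmse}(X|O)$. Constants below may depend on $\gamma$ and $\gamma_0$.

We have $I(V;V_\alpha|K)\le n\alpha/2$ and $\mathbb E[V|K,V_\alpha]=\mathbb E[S|K,V_\alpha]$. By (F2), this conditional expectation has second moment at most $n(1-e^{-\alpha})$. Thus

$$v(\alpha,0)\ge1-D_0-\alpha-o(1).\tag{24}$$

By (21), $I(X;Y_{\gamma_0}|K,V_\alpha)\ge n(C(\gamma_0)-\alpha/2-o(1))$. This information equals $\frac n2\int_0^{\gamma_0}m\,ds$. It is also at most $nC(\gamma)+nC((\gamma_0-\gamma)m(\alpha,\gamma))$. Linear estimation gives $m\le1/(1+s)$. These facts imply

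$$\int_0^\gamma\Big(\frac1{1+s}-m\Big)ds\le\alpha+o(1),\qquad m(\alpha,\gamma)\ge\frac1{1+\gamma}-O(\alpha)-o(1).$$

Put $\kappa=\frac1n\mathbb E\|C_{XX}-I/(1+s)\|^2$. Expanding the square and using (F1),

$$\int_0^\gamma\kappa\,ds=m(\alpha,0)-m(\alpha,\gamma)-\int_0^\gamma\frac{2m}{1+s}\,ds+\frac\gamma{1+\gamma}\le O(\alpha)+o(1).\tag{25}$$

By (F1) and (F4), $-\partial_sv=c_{VX}\le v/(1+s)+\sqrt{c_{VV}\kappa}$. Integrating,

$$(1+\gamma)\,v(\alpha,\gamma)\ge v(\alpha,0)-(1+\gamma)\int_0^\gamma\sqrt{c_{VV}\kappa}\,ds.\tag{26}$$

Fix a positive integer $k$. Since $\int_0^1c_{VV}\,d\alpha\le1$ for each $s$, there is $\delta\in\{2^{-j}:k<j\le2k\}$ with

$$\int_\delta^{2\delta}\!\!\int_0^\gamma c_{VV}\,ds\,d\alpha\le\gamma/k.$$

Average (26) over $\alpha\in[\delta,2\delta]$. By (25) and Cauchy–Schwarz, its last term is $O(k^{-1/2})+o(1)$. Use (24) and $v(0,\gamma)\ge v(\alpha,\gamma)$, and then let $k\to\infty$. This gives $\liminf v(0,\gamma)\ge(1-D_0)/(1+\gamma)$, and (23) completes the proof. ∎

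**Proof of Theorem 2.** Put $h=(\gamma_b-\gamma_a)/2$ and $\rho=I(S;X|K)/n$, which we may assume finite. For $0\le\alpha\le2h$, define

$$O=(K,S_\alpha,Y_{\gamma_b-\alpha}),\qquad f(\alpha)=\tfrac1nI(S,X;S_\alpha,Y_{\gamma_b-\alpha}|K).$$

We show that a finite $\rho$ makes $f$ strictly concave, while near-optimality makes its second difference small.

By Bayes' formula, the posterior covariances are almost surely continuous in the two SNRs when both are positive. The fourth moments make their squared norms uniformly integrable. So the $c$'s are continuous, and (F1) gives

$$-2f''=c_{SS}+c_{XX}-2c_{SX}\qquad\text{on }(0,2h).$$

Let $Q=\mathbb E[\operatorname{Cov}(S|X,O)\mid O]$. Given $O$, the vector $\mathbb E[S|X,O]$ has covariance $C_{SS}-Q$, and its cross-covariance with $X$ is $C_{SX}$. By (F4), and since $\operatorname{tr}((C_{SS}-Q)Q)\ge0$,

$$2\|C_{SX}\|^2\le\|C_{SS}-Q\|^2+\|C_{XX}\|^2\le\|C_{SS}\|^2-\operatorname{tr}(QC_{SS})+\|C_{XX}\|^2.$$

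The arithmetic-geometric mean inequality, Jensen's inequality and (F2) now give

$$-2f''\ge\tfrac1n\mathbb E\operatorname{tr}(QC_{SS})\ge\exp\Big(-\tfrac2nI(S;X,O)-\tfrac2nI(S;O)\Big).$$

Given either $(K,X)$ or $(K,Y_{\gamma_b})$, the observation $S_\alpha$ adds at most $nC(\alpha D_n(\gamma_b))\le\frac n2\log(2+\Delta)$ to the information about $S$. Therefore

$$I(S;X,O)\le n\rho+\tfrac n2\log(2+\Delta),\qquad I(S;O)\le nC(\gamma_b)+\tfrac n2\log(2+\Delta),$$

and hence

$$2f(h)-f(0)-f(2h)\ge\frac{h^2e^{-2\rho}}{2(2+\Delta)^2(1+\gamma_b)}.\tag{27}$$

On the other hand, (F1), (F2) and the three distortion constraints give

$$f(h)\le C(\gamma_b-h)+C\big(hD_n(\gamma_b-h)\big)\le C(\gamma_b)+\Delta/2,$$

$$f(0)\ge\tfrac12\log\big(1/D_n(\gamma_b)\big)\ge C(\gamma_b)-\Delta/2,$$

$$f(2h)\ge\tfrac12\log\big(1/D_n(\gamma_a)+2h\big)\ge C(\gamma_b)-\Delta/2.$$

The left side of (27) is thus at most $2\Delta$. Solving for $\rho$ and using (1) proves (3).

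For achievability put $\delta=\Delta/\gamma_b$ and send $X=\sqrt{1-\delta}\,S+\sqrt\delta\,\xi$, with $\xi$ an independent standard Gaussian. The leakage rate is $\frac12\log(1/\delta)$ and the distortion is $(1+\gamma\delta)/(1+\gamma)$. Proposition 2 completes the proof. ∎

**Proof of Theorem 4.** Propositions 1 and 2 give achievability in both parts.

For the converse in (a), Theorem 3 applies by (21). Its gain spectrum satisfies $D_\mu\le D$, and (1) gives $I_\mu(\gamma_E)\le r$.

For (b), the chain rule gives

$$I(S;Y_{\gamma_0}|K)+I(X;Y_{\gamma_0}|S,K,Y_{\gamma_E})=I(S;Y_{\gamma_E}|K)+I(X;Y_{\gamma_0}|K,Y_{\gamma_E}).$$

By (1) and the capacity bound, the first term on the right is at most $n\min\{r,C(\gamma_E)\}+o(n)$. By (F1) and linear estimation of $X$, the second is at most $n(C(\gamma_0)-C(\gamma_E))$. Their sum is therefore at most $\frac n2\log(1/D_0)+o(n)$.

By (F2), this proves $\liminf D_n(\gamma_0)\ge D_0$. If $D_n(\gamma_0)\to D_0$, it also proves conditions (i) and (ii) of Theorem 3 with $\gamma_*=\gamma_E$.

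Every gain spectrum has $\int w\,d\mu\ge1$ by Jensen's inequality, that is, $\int a\,d\mu\le p$. A second use of Jensen's inequality gives, for $\gamma\ge\gamma_0$,

$$D_\mu(\gamma)\ge\frac1{1/D_0+(\gamma-\gamma_0)p}=\frac1{1+p\gamma}.$$

Applying Theorem 3 to every subsequence proves (5). ∎
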